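# Optimal Estimation in the Thurstone Model and Other Ordinal Models via Confinement to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a score vector from $n$ binary comparisons on a fixed design. The link is an arbitrary analytic function, such as the Gaussian link of the Thurstone model. Shah et al. (2016) conjectured that the minimax squared error is proportional to the trace of the inverse Laplacian of the comparison graph.

We prove this rate whenever each comparison has leverage at most $c/\log^{13}n$. In fact, a single estimator attains the Cramér–Rao bound up to a factor $1+o(1)$ in every direction. It needs neither a spectral gap nor repeated comparisons, and it applies to binary regression on any such design. We also settle both readings of the original conjecture. It is true under the sample-size condition of Shah et al. Without any condition it fails by a polynomial factor, for both the Thurstone and Bradley–Terry–Luce models.

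The proof splits the error into a linear term and a remainder, as Tzen, Liang and Raginsky (2018) did for the Langevin algorithm. We expand to logarithmically many orders, removing the mean of the remainder each time.

## 1 Introduction and informal statement of results

Consider independent binary observations with
$$\mathbf P[Y_i=1]=F(\langle x_i,w\rangle),\qquad i=1,\dots,n,\tag{1.1}$$
where the link $F$ and the design vectors $x_i\in\mathbb R^d$ are known and $w$ is unknown. Put
$$L:=\sum_i x_ix_i^\top,\qquad h_i:=\langle x_i,L^{-1}x_i\rangle,\qquad h:=\max_i h_i .$$
In ranking, $w$ lists the scores of $d$ items, and $x_i$ is the difference of the coordinate vectors of two items being compared. We then work in the subspace $\mathbf 1^\perp$. The matrix $L$ is the Laplacian of the comparison graph, and the *leverage* $h_i$ is the effective resistance of edge $i$. The Gaussian distribution function $F=\Phi$ gives the Thurstone model. The logistic function gives the Bradley–Terry–Luce (BTL) model.

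If we observed $\langle x_i,w\rangle$ with additive standard Gaussian noise, the minimax squared error would be $\operatorname{tr}L^{-1}$. Shah et al. (2016, after their Theorem 3) conjectured that binary comparisons give the same rate, for a class of links containing both models. Their upper bound is $d/\lambda_{\min}(L)$, which can be larger by a factor of order $d$.

Later work has concentrated on the logistic link. Hendrickx, Olshevsky and Saligrama (2019, 2020) obtained resistance-based rates when every edge is compared many times. Chen (2023) bounded the error of the maximum likelihood estimator in a direction $v$ by the resistance term plus a second-order term of the form $\sum_i h_i|\langle v,L^{-1}x_i\rangle|$, up to logarithms. That theorem assumes that the first term dominates on every edge. More recent entrywise guarantees for BTL on general graphs are due to Han, Luo and Xu (2026) and Yang and Ma (2026).

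The second-order term reflects a real bias. Take a path with $r$ comparisons per edge and equal nonzero score gaps. Inverting $F$ on each edge leaves a bias of order $1/r$. Between the two ends, the squared bias is then of order $d^2/r^2$, while the variance is of order $d/r$.

The same obstacle is familiar in regression. Firth (1993) removes the leading bias by modifying the estimating equation. For i.i.d. data, the jackknife reaches $n\gg d^{3/2}$ (Lin et al., 2024). Iterated bootstrap corrections reach $d\le n^\alpha$ for fixed $\alpha<1$, given a suitable smooth or approximately Gaussian base estimator (Koltchinskii and Zhilova, 2021; Koltchinskii, 2022).

We show that the bias can be made negligible, for every analytic link and every fixed design, as soon as $h\le c/\log^{13}n$. For balanced regression designs, where $h=O(d/n)$, this asks for $n\ge Cd\log^{13}n$. For graphs, it suffices that every edge lie in a clique of size $C\log^{13}n$, with one comparison per pair. The spectral gap may be polynomially small. Some condition of this kind is necessary: in the Thurstone model, no constant bound on $h$ suffices.

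### 1.1 Method of proof: an overview

Following Berglund and Gentz (2003), Tzen, Liang and Raginsky (2018) linearize a gradient field at a minimum and split the trajectory into a linear stochastic term and a remainder. Concentration keeps the linear term in a thin tube, inside which the remainder is one order smaller. The tube is reached after a logarithmic recurrence time.

We use a similar split, with the data as the source of noise and a tube of the form $\max_i|\langle x_i,\cdot\rangle|\le\varepsilon$. One linearization gives Theorem 3(a) below, but its remainder estimate pays for the inverse spectral gap. Our main observation is that *only the mean of the remainder pays this price*. Once centered, the remainder behaves like fresh noise of smaller amplitude, so it can be split again. The mean is a known function of the parameter, and we subtract it from the gradient field. After $O(\log n)$ rounds, what is left is negligible.

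Each correction changes all later remainders, so we must control all its derivatives. We do so by Cauchy estimates on shrinking complex domains, as in averaging theory (Neishtadt, 1984). This requires a Bernoulli variable with complex success probability. We replace it by a bounded, smooth function of a Gaussian variable with exactly the same moments.

Two further ideas have precedents. Smooth couplings across parameter values are the random homotopies of Koltchinskii and Zhilova (2021). Canceling means by counterterms while bounding fluctuations by a Poincaré inequality is the strategy of Linares et al. (2024) for singular stochastic PDEs.

### 1.2 Notation

Let $X$ be the matrix with rows $x_i^\top$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute coordinate, and $\|v\|_A:=\langle v,Av\rangle^{1/2}$. Moment norms are denoted by $\|\cdot\|_{L^q}$. Scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. The Fisher information and the minimax risk over a set $\mathcal P$ are
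$$\mathcal I(w):=\sum_i\frac{(F')^2}{F(1-F)}(\langle x_i,w\rangle)\,x_ix_i^\top,\qquad \mathfrak M(\mathcal P):=\inf_{\hat w}\sup_{w\in\mathcal P}\mathbf E\|\hat w-w\|^2 .$$

## 2 Main results

We work under three assumptions.

**(A.1)** The link $F:\mathbb R\to(0,1)$ is real-analytic, with $F'>0$.

**(A.2)** The matrix $L$ is invertible on the parameter space, and $n\ge3$.

**(A.3)** For some $M>0$, the parameter lies in $\Theta:=\{w:\|Xw\|_\infty\le M\}$.

Unless stated otherwise, the positive constants $c,C$ depend only on $F$ and $M$. Since $\sum_ih_i\ge1$, we always have $h\ge1/n$.

### 2.1 Confinement around the linear term

Fix weights $a\in[1/a_*,a_*]^n$. In this subsection and in Section 3, constants may also depend on $a_*$. Section 3.2 constructs, from $X$, $F$ and $a$ alone, a map $G:[-M-1,M+1]^n\to\mathbb R^n$. It is a small perturbation of $\vartheta\mapsto a\circ F(\vartheta)$.

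Let $\Pi$ be the projection onto $\Theta_+:=\{u:\|Xu\|_\infty\le M+1\}$ in the norm $\|\cdot\|_L$. Consider the iteration
$$W^{(k+1)}=\Pi\big(W^{(k)}-\eta L^{-1}V(W^{(k)})\big),\qquad V(u):=X^\top\big(G(Xu)-a\circ Y\big).\tag{2.1}$$
Laplacian preconditioning also appears in Chen (2023). The linear term of the error is
$$\Delta_1:=H^{-1}X^\top\big(a\circ(Y-F(Xw))\big),\qquad H:=\sum_ia_iF'(\langle x_i,w\rangle)x_ix_i^\top .$$

**Theorem 1.** *Suppose $h\le c/\log^{12}n$, and let $K:=2\lceil10\log n\rceil$. There are a constant step size $\eta$ and a recurrence time $K_0=\lceil C\log n\rceil$ with the following property. For each $w\in\Theta$ there is an event $E$ of probability at least $1-n^{-10}$ such that, for every $W^{(0)}\in\Theta_+$, every vector $v$ and every even $q\in[2,K]$,*
$$\Big\|\mathbf 1_E\sup_{k\ge K_0}\big|\langle v,W^{(k)}-w-\Delta_1\rangle\big|\Big\|_{L^q}\le C\sqrt q\,(h\log^{12}n)^{1/4}\,\|v\|_{L^{-1}} .$$
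*Moreover, $|\mathbf E\langle v,W^{(k)}-w\rangle|\le Cn^{-4}\|v\|_{L^{-1}}$ for all $k\ge K_0$.*

### 2.2 Efficiency and the trace conjecture

**Theorem 2.** *If $h\le c/\log^{13}n$, there is an estimator $\hat w$ such that, for every $w\in\Theta$,*
$$\mathbf E(\hat w-w)(\hat w-w)^\top\preceq\big(1+C(\log n)^{-1/4}\big)\,\mathcal I(w)^{-1}.$$
*Furthermore, $c\operatorname{tr}L^{-1}\le\mathfrak M(\Theta)\le C\operatorname{tr}L^{-1}$.*

For graphs, Shah et al. use the parameter set $\mathcal W_B:=\{w\perp\mathbf 1:\|w\|_\infty\le B\}$. We take $M=2B$. Then $\mathcal W_B\subset\Theta$, so the upper bounds of Theorem 2 apply to it.

**Theorem 3.** *Consider comparison graphs on $d$ items.*

*(a) For every connected graph,*
$$c\operatorname{tr}(L+I)^{-1}\le\mathfrak M(\mathcal W_B)\le C\big(1+\lambda_{\min}(L)^{-1}\big)\operatorname{tr}L^{-1}.$$
*Here analyticity of $F$ can be weakened to $F\in C^2$.*

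*(b) In the Thurstone model, for every $h_0>0$, there are arbitrarily large graphs with $h\le h_0$, $\operatorname{tr}L^{-1}\le C\sqrt d$ and $\mathfrak M(\mathcal W_B)\ge c(h_0,B)\,d$.*

*(c) In the BTL model, there are arbitrarily large simple graphs with $\operatorname{tr}L^{-1}\le d^{1-c}$ and $\mathfrak M(\mathcal W_B)\ge cd$.*

**Remark 1.** In our normalization, the lower bounds of Shah et al. assume $\operatorname{tr}L^{-1}\le C$, which forces $\lambda_{\min}(L)\ge1/C$. If their conjecture is read with this condition, part (a) proves it. If it is read without the condition, parts (b) and (c) disprove it.

**Remark 2.** We have not optimized the exponent 13, and the exact threshold for $h$ remains open. The map $G$ is explicit, but we do not claim that it can be evaluated in polynomial time.

## 3 Proof of Theorem 1

### 3.1 Preliminaries: a holomorphic substitute for a coin

The following lemma is proved in Appendix A.

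**Lemma 1.** *There is a complex-valued function $T(p,g)$, holomorphic in $|p|<3$ and smooth in $g\in\mathbb R$, with two properties. First, $T$ and its first derivatives are bounded on $\{|p|\le2\}\times\mathbb R$. Second, if $g\sim\mathcal N(0,1)$, then $\mathbf E\,T(p,g)^m=p$ for every integer $m\ge1$.*

Let $J:=[-M-1,M+1]$. Choose $\rho\in(0,1]$ so that $F$ extends holomorphically to the $2\rho$-neighborhood of $J$, with $|F|\le2$, $\operatorname{Re}F'\ge c$ and $|F'|,|F''|\le C$ there. Define
$$U_j:=\{\vartheta\in\mathbb C^n:\operatorname{dist}(\vartheta_i,J)<\rho(2-j/K)\text{ for all }i\},\qquad 0\le j\le K.$$
We do not require $\vartheta$ to lie in the range of $X$. If $\vartheta\in U_j$ and $l<j$, then $U_l$ contains the closed $\|\cdot\|_\infty$-ball of radius $\rho/K$ around $\vartheta$.

On $U_0$, put
$$G_0(\vartheta):=a\circ F(\vartheta),\qquad H(\vartheta):=X^\top DG_0(\vartheta)X,\qquad S(\vartheta):=XH(\vartheta)^{-1}X^\top .$$
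The real matrix $O:=XL^{-1/2}$ has orthonormal columns. Hence the Hermitian part of $O^\top DG_0\,O$ is at least $cI$, and the inverse of this matrix has norm at most $C$. It follows that
$$\|S\|\le C,\qquad\|v^\top H^{-1}X^\top\|\le C\|v\|_{L^{-1}}.\tag{3.1}$$

We call $Z(\vartheta,y)\in\mathbb C^n$ a *polynomial map* if it is polynomial in $y\in\mathbb C^n$, with coefficients holomorphic in $\vartheta$. Until Section 3.4, we always substitute
$$y_i=T(F(\vartheta_i),g_i),\qquad g\sim\mathcal N(0,I_n).\tag{3.2}$$
Thus $Z$ is a function of $(\vartheta,g)$, and $\nabla Z$ denotes its $n\times2n$ Jacobian. By Lemma 1, $\mathbf EZ$ is holomorphic in $\vartheta$, and we may differentiate under the expectation.

Lemma 1 also gives a **transfer principle**. For $\vartheta\in J^n$, every polynomial in $y$ has the same expectation under (3.2) as under independent Bernoulli variables with means $F(\vartheta_i)$.

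### 3.2 Construction of the corrected field

We define polynomial maps $Q_j,\delta_j$ and holomorphic maps $G_j$ on $U_j$, for $1\le j\le K$. Start from $Q_1:=-a\circ(y-F(\vartheta))$. Given $Q_j$, set
$$G_j:=-\mathbf EQ_j,\qquad\Delta_j:=-H^{-1}X^\top(Q_j-\mathbf EQ_j),\qquad\delta_j:=X\Delta_j.\tag{3.3}$$
In particular, $G_1=0$ and $\mathbf E\Delta_j=0$. For $j\ge2$, set
$$Q_j:=\sum_{\substack{0\le l<j,\ m\ge1\\(l,m)\ne(0,1)}}\ \sum_{\substack{j_1+\dots+j_m=j-l\\ j_1,\dots,j_m\ge1}}\frac1{m!}D^mG_l(\vartheta)[\delta_{j_1},\dots,\delta_{j_m}].\tag{3.4}$$
Only indices smaller than $j$ occur on the right. When $\vartheta$ is real, all these polynomials have real coefficients. The map used in (2.1) is
$$G:=G_0+G_2+\dots+G_K .$$

To see the purpose of the recursion, consider
$$R(t):=\sum_{l=0}^Kt^l\,G_l\Big(\vartheta+\sum_{j=1}^Kt^j\delta_j\Big)-G_0(\vartheta)+tQ_1.\tag{3.5}$$
We have $R(0)=0$. For $1\le j\le K$, the coefficient of $t^j$ is $DG_0\,\delta_j+G_j+Q_j$. By (3.3), $X^\top$ annihilates it. Therefore
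$$X^\top R(t)=O(t^{K+1})\quad\text{as }t\to0,\tag{3.6}$$
for every value of $y$.

### 3.3 Each remainder is smaller than the last

Let $\varepsilon:=K\sqrt h\le1$. Define
$$|Z|:=\|Z\|_\infty+\varepsilon\|\nabla Z\|,\qquad\|Z\|_{(j)}:=\sup_{\vartheta\in U_j}\big\|\,|Z|\,\big\|_{L^{K^2/j}},$$
$$N_l:=\sup_{\vartheta\in U_l}\max\big(\|G_l\|_\infty,\|DG_l\|\big).$$
Note that $N_0\le C$ and $N_1=0$. The next lemma shows that solving the linearized equation with a *centered* right-hand side costs only a constant.

**Lemma 2.** *For every real vector $v$, every $\vartheta\in U_j$ and every $q\ge2$,*
$$\|\langle v,\Delta_j\rangle\|_{L^q}\le C\sqrt q\,\|v\|_{L^{-1}}\,\big\|\,\|\nabla Q_j\|\,\big\|_{L^q}.\tag{3.7}$$
*Moreover, there is a constant $C_1\ge1$ such that $\|\delta_1\|_{(1)}\le C_1\varepsilon$ and $\|\delta_j\|_{(j)}\le C_1\|Q_j\|_{(j)}$ for all $j\le K$.*

*Proof.* The Gaussian Poincaré inequality in $L^q$ (Pisier, 1986) states that, for smooth $f$ and $q\ge2$,
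$$\|f(g)-\mathbf Ef(g)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f(g)\|\,\big\|_{L^q},$$
with an absolute constant. Apply it to the real and imaginary parts of $v^\top H^{-1}X^\top Q_j$ and use (3.1). This gives (3.7).

Now let $q=K^2/j$ and $\Lambda:=\|\,\|\nabla Q_j\|\,\|_{L^q}$. Then $n^{1/q}\le e$ and $\sqrt{qh}\le\varepsilon$. Taking $v=x_i$ in (3.7) and summing $q$th powers over $i$ gives
$$\big\|\,\|\delta_j\|_\infty\big\|_{L^q}\le C\varepsilon\Lambda .$$
The derivative of $S$ in a direction $u$ is $-S\operatorname{diag}(a\circ F''(\vartheta)\circ u)S$. Since $\delta_j=-S(Q_j-\mathbf EQ_j)$, differentiating $S$ contributes the matrix $-S\operatorname{diag}(a\circ F''(\vartheta)\circ\delta_j)$ to the Jacobian. Hence
$$\|\nabla\delta_j\|\le C\big(\|\nabla Q_j\|+\mathbf E\|\nabla Q_j\|+\|\delta_j\|_\infty\big).$$
Together these bounds give $\|\,|\delta_j|\,\|_{L^q}\le C\varepsilon\Lambda$. We always have $\varepsilon\Lambda\le\|Q_j\|_{(j)}$. For $j=1$, the Jacobian $\nabla Q_1$ consists of two bounded diagonal blocks, so $\Lambda\le C$. ∎

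**Lemma 3.** *For $l<j$, $\vartheta\in U_j$ and polynomial maps $Z_1,\dots,Z_m$,*
$$\Big|\frac1{m!}D^mG_l[Z_1,\dots,Z_m]\Big|\le2N_l\Big(\frac{eK}\rho\Big)^m\prod_{s=1}^m|Z_s| .$$

*Proof.* Let $f$ be holomorphic on $U_l$, with values in a normed space and norm at most $N$. Apply Cauchy's formula to $f(\vartheta+\sum_st_sz_s)$ on the circles $|t_s|=\rho/(Km\|z_s\|_\infty)$. Since $m^m\le e^mm!$,
$$\frac1{m!}\|D^mf[z_1,\dots,z_m]\|\le N\Big(\frac{eK}\rho\Big)^m\prod_s\|z_s\|_\infty.\tag{3.8}$$
With $f=G_l$, this bounds the largest coordinate of the expression in the lemma.

By symmetry of derivatives, the Jacobian of that expression is
$$\frac1{m!}\big(D^m(DG_l)[Z_1,\dots,Z_m],\,0\big)+\frac1{m!}\sum_sD^{m-1}(DG_l)\big[(Z_{s'})_{s'\ne s}\big]\,\nabla Z_s .$$
Apply (3.8) to each term, with $f=DG_l$ and the spectral norm. The quantity in the lemma is then at most
$$N_l\Big(\frac{eK}\rho\Big)^m\Big[(1+\varepsilon)\prod_s\|Z_s\|_\infty+\sum_s\varepsilon\|\nabla Z_s\|\prod_{s'\ne s}\|Z_{s'}\|_\infty\Big].$$
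The bracket is at most $2\prod_s|Z_s|$. ∎

**Proposition 1.** *There is a constant $C_2$ such that the following holds. Let*
$$\lambda:=(C_2K^5\varepsilon)^{1/2},\qquad\beta:=\frac{\rho}{4eC_1K^2},$$
*and suppose $\lambda\le1$. Then $\|\delta_j\|_{(j)}\le C_1\varepsilon\lambda^{j-1}$ for $1\le j\le K$. For $2\le j\le K$, also*
$$\|Q_j\|_{(j)}\le\varepsilon\lambda^{j-1},\qquad N_j\le\beta\lambda^j .$$

*Proof.* We argue by induction on $j$. Lemma 2 covers $j=1$. Let $j\ge2$. In each term of (3.4) we have $j_1+\dots+j_m\le j$. Lemma 3, Hölder's inequality and the induction hypothesis therefore bound its $\|\cdot\|_{(j)}$-norm by
$$2N_l\,(eK/\rho)^m(C_1\varepsilon)^m\lambda^{j-l-m}.$$

Split $Q_j=Q_j'+Q_j''$, where $Q_j'$ collects the terms with $m=1$. These terms are $DG_l\,\delta_{j-l}$ with $2\le l<j$, so $\mathbf EQ_j'=0$. Their total size is
$$\|Q_j'\|_{(j)}\le K\cdot2\beta(eK/\rho)C_1\varepsilon\lambda^{j-1}=\tfrac12\varepsilon\lambda^{j-1}.$$

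For $m\ge2$ and fixed $l$, there are at most $K^{m-1}$ tuples $(j_1,\dots,j_m)$. Also $\sum_{l<j}N_l\lambda^{-l}\le N_0+1$. Put
$$x:=\frac{eC_1K^2\varepsilon}{\rho\lambda}=\frac{eC_1\lambda}{\rho C_2K^3},$$
which is at most $1/2$ when $C_2$ is large. Then
$$\|Q_j''\|_{(j)}\le\frac{2(N_0+1)}K\lambda^j\sum_{m\ge2}x^m\le C_3K^3\varepsilon^2\lambda^{j-2}=\frac{C_3}{C_2K^2}\,\varepsilon\lambda^j,$$
where $C_3$ does not depend on $C_2$. Choose $C_2$ so that the right-hand side is at most $\beta\varepsilon\lambda^j$.

Adding the two parts gives $\|Q_j\|_{(j)}\le\varepsilon\lambda^{j-1}$, and Lemma 2 gives the bound on $\delta_j$. Finally, $G_j=-\mathbf EQ_j''$, so $N_j\le\|Q_j''\|_{(j)}/\varepsilon\le\beta\lambda^j$. ∎

### 3.4 Completing the proof

The parameter $\lambda$ is of order $(h\log^{12}n)^{1/4}$. We may therefore assume that $\lambda$ and $\varepsilon$ are below any fixed constant. From now on, evaluate all polynomial maps at $\vartheta=Xw$ and at the actual data $y=Y$. Define the comparison point
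$$\bar w:=w+\Delta_1+\dots+\Delta_K .$$

*Confinement.* Each coordinate of $\delta_j$ is a real polynomial in $Y$, and $K$ is even. By the transfer principle, its $K$th moment equals its $K$th moment under (3.2), which is at most $\|\delta_j\|_{(j)}^K$. Markov's inequality shows that the event
$$E:=\{\|\delta_j\|_\infty\le eC_1\varepsilon\lambda^{j-1}\text{ for all }j\le K\}$$
has probability at least $1-nKe^{-K}\ge1-n^{-10}$.

The same transfer, applied to (3.7) and Proposition 1, gives
$$\|\langle v,\Delta_j\rangle\|_{L^q}\le C\sqrt q\,\lambda^{j-1}\|v\|_{L^{-1}}\qquad(j\le K,\ q\le K\text{ even}).\tag{3.9}$$

*The comparison point is almost a zero of $V$.* On $E$, for $|t|\le e$,
$$\Big\|\sum_jt^j\delta_j\Big\|_\infty\le2e^2C_1\varepsilon<\rho .$$
Thus $\bar w\in\Theta_+$, and $R$ is holomorphic on a neighborhood of the disc $|t|\le e$. Proposition 1 gives $\|R(t)\|_\infty\le C$ on that disc. So the coefficient of $t^j$ in $R$ has largest coordinate at most $Ce^{-j}$.

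Now $V(\bar w)=X^\top R(1)$, and by (3.6) only the coefficients with $j>K$ contribute. Hence
$$\|V(\bar w)\|_{L^{-1}}\le C\sqrt n\,e^{-K}\le Cn^{-19}.\tag{3.10}$$

*Recurrence.* In the coordinates $L^{1/2}u$, the field $L^{-1/2}V$ has Jacobian $O^\top DG(Xu)\,O$. Since $\sum_{l\ge2}N_l\le2\lambda^2$, on $\Theta_+$ this matrix has norm at most $C$ and symmetric part at least $cI$. For a small constant $\eta$, the map $u\mapsto u-\eta L^{-1}V(u)$ therefore contracts $\|\cdot\|_L$ on the convex set $\Theta_+$ by a factor $e^{-c}$.

The projection $\Pi$ is nonexpansive and fixes $\bar w$. Using (3.10), we obtain on $E$
$$\|W^{(k)}-\bar w\|_L\le e^{-ck}\|W^{(0)}-\bar w\|_L+Cn^{-19}.$$
The $\|\cdot\|_L$-diameter of $\Theta_+$ is at most $2(M+1)\sqrt n$. So the right-hand side is at most $Cn^{-19}\le C\lambda$ for $k\ge K_0$. Summing (3.9) over $j\ge2$ proves the first claim.

For the second claim, recall that $\mathbf E\bar w=w$. By the Cauchy–Schwarz inequality, the diameter bound and (3.9), the complement of $E$ contributes at most $Cn^{-5}\sqrt n\,\|v\|_{L^{-1}}$ to $\mathbf E|\langle v,W^{(k)}-\bar w\rangle|$. The event $E$ contributes at most $Cn^{-19}\|v\|_{L^{-1}}$. ∎

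## 4 Proof of Theorem 2

### 4.1 Preliminaries

The following lower bound is proved in Appendix B. It does not use analyticity.

**Lemma 4.** *If $\mathcal P=\{w:|\langle z_l,w\rangle|\le M\text{ for all }l\}$ is a polytope contained in $\Theta$, then*
$$\mathfrak M(\mathcal P)\ge c\operatorname{tr}\Big(L+\sum_lz_lz_l^\top\Big)^{-1}.$$

Taking the $z_l$ to be the design vectors gives $\mathfrak M(\Theta)\ge c\operatorname{tr}L^{-1}$. Since $cL\preceq\mathcal I(w)\preceq CL$ on $\Theta$, it remains to prove the matrix inequality.

### 4.2 A pilot estimate of the weights

Let $\alpha:=1/\log n$. The bounds $1/n\le h\le c/\log^{13}n$ force $n$ to be large, so $\alpha$ is below any fixed constant.

Select each observation independently with probability $\alpha$, and let $L_1$ be the sum of the selected $x_ix_i^\top$. By the matrix Chernoff inequality (Tropp, 2012), the relation
$$\tfrac12\alpha L\preceq L_1\preceq2\alpha L$$
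fails with probability at most $2ne^{-\alpha/(8h)}<1$. Fix a selection for which it holds. This choice depends only on the design.

Theorem 1 applies to any subsample, with the same $n$, by replacing the unused rows of $X$ with zero. The selected subsample has leverage at most $2h\log n$. Apply Theorem 1 to it with unit weights, and let $\tilde w$ be the iterate at time $K_0$.

Take $v=x_i$ and $q=K$ in Theorem 1 and in (3.9) with $j=1$. Markov's inequality and a union bound give, with probability at least $1-2n^{-10}$,
$$\max_{i\le n}|\langle x_i,\tilde w-w\rangle|\le C\sqrt h\log n\le C\alpha.\tag{4.1}$$

### 4.3 Completing the proof

Let $\omega:=F'/(F(1-F))$. Define $a_i$ by clipping $\langle x_i,\tilde w\rangle$ to $[-M,M]$ and applying $\omega$. Run (2.1) with these weights on the unselected observations, and let $\hat w$ be the iterate at time $K_0$. These observations are independent of the weights and have leverage at most $2h$.

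Their Fisher information $\mathcal I_2$ satisfies
$$\mathcal I_2\succeq\mathcal I(w)-CL_1\succeq(1-C\alpha)\,\mathcal I(w).$$
Condition on a pilot sample satisfying (4.1). Then $a_i=(1+O(\alpha))\,\omega(\langle x_i,w\rangle)$, uniformly in $i$. Consequently, for the second subsample, both $H$ and
$$\Sigma:=\sum_ia_i^2\operatorname{Var}(Y_i)\,x_ix_i^\top$$
lie between $(1-C\alpha)\mathcal I_2$ and $(1+C\alpha)\mathcal I_2$. Hence
$$\operatorname{Cov}(\Delta_1)=H^{-1}\Sigma H^{-1}\preceq(1+C\alpha)H^{-1}\preceq(1+C\alpha)\,\mathcal I(w)^{-1}.$$

By Theorem 1 with $q=2$, the remainder in direction $v$, restricted to $E$, has $L^2$ norm at most $C\alpha^{1/4}\|v\|_{L^{-1}}$. We always have $\|\hat w-w\|_L\le C\sqrt n$, so the exceptional events contribute at most $Cn^{-9}\|v\|_{L^{-1}}^2$ to the mean squared error. Since $\|v\|^2_{L^{-1}}\le C\langle v,\mathcal I(w)^{-1}v\rangle$, we conclude that
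$$\mathbf E\langle v,\hat w-w\rangle^2\le(1+C\alpha^{1/4})\langle v,\mathcal I(w)^{-1}v\rangle$$
for every $v$. ∎

## 5 Proof of Theorem 3

### 5.1 A single linearization

The lower bound in (a) is Lemma 4, with $z_l$ equal to twice the projection of the $l$th coordinate vector onto $\mathbf 1^\perp$.

For the upper bound, extend $F$ from $[-M,M]$ to a function $\tilde F$ on $\mathbb R$ with $\tilde F'\ge c$ and $|\tilde F''|\le C$. The field $u\mapsto X^\top(\tilde F(Xu)-Y)$ is the gradient of a function that is $c$-strongly convex in $\|\cdot\|_L$. Let $\hat w$ be its zero.

Use unit weights and write $z:=X\Delta_1$. The value of the field at $w+\Delta_1$ is
$$X^\top\big(\tilde F(Xw+z)-F(Xw)-F'(Xw)\circ z\big).$$
Strong convexity and Taylor's theorem give $\|\hat w-w-\Delta_1\|_L^2\le C\sum_iz_i^4$. By (3.1) and Hoeffding's inequality, $\mathbf Ez_i^4\le Ch_i^2$. Since $\|x_i\|^2=2$,
$$\sum_ih_i^2\le2\sum_i\|L^{-1}x_i\|^2=2\operatorname{tr}L^{-1}.$$
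Thus $\mathbf E\|\hat w-w-\Delta_1\|^2\le C\operatorname{tr}L^{-1}/\lambda_{\min}(L)$. Finally, (3.1) gives $\mathbf E\|\Delta_1\|^2\le C\operatorname{tr}L^{-1}$. This proves (a).

### 5.2 Two cliques joined by paths

Take two cliques of $N$ vertices each, containing vertices $s$ and $t$ respectively. Join $s$ to $t$ by $k$ internally disjoint paths of length $\ell$, possibly with repeated edges. The trace of $L^{-1}$ is at most the sum of the effective resistances from $s$ to all vertices. Therefore
$$\operatorname{tr}L^{-1}\le4+N\ell/k+k\ell^2.\tag{5.1}$$

Give every vertex of the first clique score $0$, and every vertex of the second score $\gamma\in\{\gamma_0,\gamma_1\}$. Under each hypothesis, draw the interior scores of the paths from a prior, independently across paths. All scores will lie in an interval of length $B$, so centering puts them in $\mathcal W_B$.

Comparisons inside the cliques have the same law under both hypotheses. Suppose that the two laws of the outcomes on one path have relative entropy at most $1/(4k)$. By Pinsker's inequality, the two laws of the full data are then within $1/2$ in total variation.

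Given any $\hat w$, let $\hat\gamma$ be the difference of its averages over the two cliques. Then $\|\hat w-w\|^2\ge N(\hat\gamma-\gamma)^2/2$. Le Cam's two-point bound gives
$$\mathfrak M(\mathcal W_B)\ge N(\gamma_1-\gamma_0)^2/32.\tag{5.2}$$

### 5.3 The Thurstone model

We use the non-identification mechanism that Chamberlain (2010) found for binary panel data. Let $\ell=2$, and repeat each path edge $r:=\lceil1/h_0\rceil$ times. If the middle score is $u$, the outcomes on a path reduce to two independent binomial counts, with success probabilities $\Phi(-u)$ and $\Phi(\gamma-u)$. Write $P_{\gamma,u}\in\mathbb R^D$ for their joint law, where $D:=(r+1)^2$.

As functions of $u$, the coordinates of $P_{\gamma,u}$ span the same space as the products $\Phi(-u)^i\Phi(\gamma-u)^j$ with $0\le i,j\le r$. As $u\to\infty$, the logarithm of such a product is
$$-(i+j)u^2/2+j\gamma u+O(\log u).$$
For $\gamma=\gamma_0:=B/2$, these orders are all different. The products are therefore linearly independent on $\mathbb R$, and by analyticity also on $[0,B]$.

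Hence there are $u_1,\dots,u_D\in[0,B]$ for which the vectors $P_{\gamma_0,u_l}$ form a basis of $\mathbb R^D$. By continuity, for some $\gamma_1\ne\gamma_0$ close to $\gamma_0$, the system
$$\sum_l\pi_lP_{\gamma_1,u_l}=\frac1D\sum_lP_{\gamma_0,u_l}$$
has a solution with all $\pi_l>0$. Summing coordinates shows that $\sum_l\pi_l=1$. We have found two priors that give exactly the same outcome law.

Take $k=\lceil\sqrt N\rceil$ and $N\ge2r$. Then $h\le\max(1/r,2/N)\le h_0$, and (5.1)–(5.2) prove (b).

### 5.4 The BTL model

For the logistic link, a path always carries some information about the gap between its ends. The next lemma, proved in Appendix C, shows that this information can be exponentially small.

**Lemma 5.** *Let $0<b\le1$. There is $A=A(b)\ge1$ such that, for every $r\ge2$ and $0\le\gamma\le A^{-r}$, the following holds. On a path of $r$ edges with end scores $0$ and $\gamma$, there is a prior on interior scores in $\{-b,0,b\}$ whose outcome law $P_\gamma$ satisfies $D(P_0\|P_\gamma)\le2^{-r}\gamma^2$.*

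Set $b:=\min(B/3,1/2)$ and $m:=\lceil A^r\rceil$. Concatenate $m$ independent, suitably shifted copies of this path, each with end-to-end gap $0$ under one hypothesis and $b/m$ under the other. The resulting path has length $\ell=mr$, total gap $\gamma_0=0$ or $\gamma_1=b$, and scores in $[-b,2b]$. Its relative entropy is at most $2^{-r}b^2/m$.

We may therefore take $k=2^rm$. With $N=2^rk\ell^2$, the bounds (5.1) and (5.2) become
$$\operatorname{tr}L^{-1}\le4+(r+1)2^{-r}N,\qquad\mathfrak M(\mathcal W_B)\ge Nb^2/32 .$$
Since $2N\le d\le3N\le C^r$, letting $r\to\infty$ proves (c). ∎

## Appendix A Proof of Lemma 1

Let $\zeta_p(u):=u(1-u)^{-p}$. Then $\zeta_p(u)=u+O(u^2)$, uniformly in $|p|\le3$. By the inverse function theorem, there is $s>0$ such that the inverse $u_p(\zeta)$ is jointly holomorphic for $|p|<3$ and $|\zeta|<2s$. It vanishes only at $\zeta=0$. Define
$$T(p,g):=\frac1{u_p\big(se^{2\pi\mathrm i\Phi(g)}\big)} .$$
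The required bounds follow from compactness and the boundedness of $\Phi'$.

The variable $\Phi(g)$ is uniform on $[0,1]$. Also $\zeta_p'(u)/\zeta_p(u)=1/u+p/(1-u)$. For $m\ge1$, a change of variables gives
$$\mathbf E\,T(p,g)^m=\frac1{2\pi\mathrm i}\oint_{|\zeta|=s}u_p(\zeta)^{-m}\frac{\mathrm d\zeta}\zeta=\operatorname*{Res}_{u=0}\ u^{-m}\Big(\frac1u+\frac p{1-u}\Big)=p.\qquad∎$$

## Appendix B Proof of Lemma 4

Discard any zero $z_l$, and put $\kappa:=\pi/(2M)$. On $\mathcal P$, use the prior density
$$p(w)\propto\prod_l\cos^2(\kappa\langle z_l,w\rangle).$$
Both $p$ and $\nabla p$ vanish on the boundary. Integrating by parts, the information matrix of the prior is
$$\mathcal J=\mathbf E[-\nabla^2\log p]=2\kappa^2\sum_l\mathbf E\big[\sec^2(\kappa\langle z_l,w\rangle)\big]\,z_lz_l^\top .$$

The density of $\langle z_l,w\rangle$ on $[-M,M]$ has the form $\cos^2(\kappa u)f(u)$. The function $f$ is even, and it is log-concave by Prékopa's theorem. Both factors are thus nonincreasing in $|u|$. Chebyshev's integral inequality gives
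$$1=\int\cos^2(\kappa u)f(u)\,\mathrm du\ge\frac12\int f(u)\,\mathrm du .$$
So each expectation in $\mathcal J$ is at most 2, and $\mathcal J\preceq4\kappa^2\sum_lz_lz_l^\top$.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error matrix of any estimator is at least $(\mathbf E\,\mathcal I(w)+\mathcal J)^{-1}$. Since $\mathcal I(w)\preceq CL$ on $\mathcal P$, taking traces finishes the proof. ∎

## Appendix C Proof of Lemma 5

Write the scores as $u_0=0,u_1,\dots,u_{r-1},u_r=\gamma$, and let $u=(u_1,\dots,u_{r-1})$. Encode the outcomes as $y\in\{-1,1\}^r$, and put $\kappa_i(y):=(y_i-y_{i+1})/2$ for $i<r$. The likelihood is
$$\frac{\exp\big(\langle u,\kappa(y)\rangle+\gamma y_r/2\big)}{Z_\gamma(u)},\qquad Z_\gamma(u):=\prod_{i=1}^r2\cosh\frac{u_i-u_{i-1}}2 .$$

For a function $f$ on $\{-b,0,b\}^{r-1}$, define
$$\hat f(\kappa):=\sum_uf(u)e^{\langle u,\kappa\rangle},\qquad\kappa\in\{-1,0,1\}^{r-1}.$$
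This transform is a tensor power of an invertible $3\times3$ matrix $\Gamma$ of Vandermonde type. Let $A:=\|\Gamma\|_{\infty\to\infty}\|\Gamma^{-1}\|_{\infty\to\infty}$.

Let $\sigma(\kappa)$ be the last nonzero entry of $\kappa$, with $\sigma(0)=0$. Take $f_0\equiv1$, and define $f_\gamma$ by
$$\hat f_\gamma(\kappa)=\hat f_0(\kappa)\,e^{\gamma\sigma(\kappa)/2}.$$
Then $\|f_\gamma-1\|_\infty\le\gamma A^{r-1}\le1$, so $f_\gamma\ge0$. The prior proportional to $f_\gamma Z_\gamma$ gives
$$P_\gamma(y)\propto e^{\gamma y_r/2}\,\hat f_\gamma(\kappa(y)).$$

If $y$ is not constant, then $\sigma(\kappa(y))=-y_r$, and the two factors involving $\gamma$ cancel. Thus $P_\gamma$ is obtained from $P_0$ by multiplying the masses of the two constant strings by $e^{\pm\gamma/2}$ and normalizing.

These two strings have the same mass $p_0$ under $P_0$. The function $\hat f_0(\kappa)=\prod_i(1+2\cosh(b\kappa_i))$ is smallest at $\kappa=0$, so $p_0\le2^{-r}$. Therefore
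$$D(P_0\|P_\gamma)=\log\big(1+2p_0(\cosh(\gamma/2)-1)\big)\le2^{-r}\gamma^2.\qquad∎$$
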